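# Exact Separation of Connection Constraints in Single Truck and Trailer Routing: An Algorithm and a Nearly Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-index formulation of the single truck and trailer routing problem with satellite depots, connection constraints tie the trips of the truck to the trip of the trailer. The branch-and-cut algorithm of Belenguer et al. (2016) separates them only heuristically once a customer set needs two truckloads. We study how far exact separation can be extended. Suppose that there are $n$ customers and $p$ satellite depots, and that the total demand is at most a fixed number $K$ of truckloads. We show that $O(n^{2K-1})$ maximum flow computations separate all connection constraints. For each $K\ge2$ and $\eta>0$, we also show that no algorithm does so in time $O((n+p)^{2K-1-\eta})$, unless the strong exponential time hypothesis fails. This holds with unit demands, at points that satisfy every other family of cuts in that algorithm. Under the minimum-weight clique hypothesis, the same construction excludes time $O(n^{2K-2-\eta})$ for classical rounded capacity inequalities when $K\ge3$.

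*Keywords:* branch-and-cut; separation; minimum cuts; fine-grained complexity; truck and trailer routing problem

## 1. Introduction

In the single truck and trailer routing problem with satellite depots (STTRPSD), customers cannot be reached while the trailer is attached. The complete vehicle makes one first-level trip from the main depot through some satellite depots. At each stop, the truck makes second-level trips alone and returns to the trailer after each one. The total demand must fit in the complete vehicle. If $Q_v$ and $Q_t$ are the truck and trailer capacities, it is therefore at most $K=1+\lceil Q_t/Q_v\rceil$ truckloads.

Villegas et al. (2010) and Accorsi and Vigo (2020) develop metaheuristics for the problem. Belenguer et al. (2016) give a branch-and-cut algorithm in which *connection constraints* link the two levels. They separate these constraints with three heuristics, together with a maximum flow procedure for customer sets that fit in one truck. We know of no polynomial algorithm for sets of two truckloads when the number of satellites is unrestricted.

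Connection constraints include the rounded capacity inequalities of the capacitated vehicle routing problem (CVRP). Diarrassouba (2017a) proves that separating those inequalities is NP-hard, and Diarrassouba (2017b) studies polynomial cases. For one depot and fixed $K$, they can be separated by listing the near-minimum cuts of an undirected graph. Once the subtour constraints hold, there are $O(n^{2K-1})$ cuts of value below $2K$ (Karger 2000). Connection constraints, however, are cuts in a directed network, and exponentially many of them can have value below $2K$.

The closest structural result is due to Beideman, Chandrasekaran, and Wang (2022), who build on Goemans and Ramakrishnan (1995). They show that every $\alpha$-approximate minimum cut of an undirected graph is determined by at most $\lfloor2\alpha\rfloor+1$ terminals on each side. Their proof uses the uncrossing technique of Kamidoi, Yoshida, and Nagamochi (2007). We adapt that technique to a network with two undirected layers joined by one-way arcs.

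In this paper we prove the following results for fixed $K$.

- All connection constraints can be separated by forcing at most $2K-1$ customers to one side of a minimum cut. The number $2K-1$ cannot be reduced. As a consequence, the linear relaxation of the basic formulation is solvable in polynomial time.
- Under the strong exponential time hypothesis (SETH), exact separation cannot be done in time $O((n+p)^{2K-1-\eta})$ for any $K\ge2$ and $\eta>0$. The exponent of our procedure is thus optimal up to the cost of one maximum flow computation.
- Under the minimum-weight clique hypothesis, rounded capacity inequalities cannot be separated in time $O(n^{2K-2-\eta})$ for any $K\ge3$ and $\eta>0$.

Section 2 sets up the notation. Section 3 describes the separation procedure, and §4 derives the lower bounds. Section 5 discusses their scope. The three longer proofs are in the appendix.

## 2. Model and Notation

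We use the notation of Belenguer et al. (2016). Node $0$ is the main depot, $V_d$ is the set of $p$ satellites, $V_c$ is the set of $n$ customers, and $V_2=V_c\cup V_d$. Customer $j$ has demand $q_j>0$, and $k(S)=\lceil\sum_{j\in S}q_j/Q_v\rceil$ for $S\subseteq V_c$. The edge sets $\delta(S)$, $\gamma(S)$, and $E(S:S')$ consist of the edges leaving $S$, inside $S$, and between $S$ and $S'$.

Second-level variables $x$ are defined on customer–customer and customer–satellite edges. First-level variables $y$ are defined on the edges within $V_d\cup\{0\}$. Variable $z_i$ records a visit to satellite $i$. A *point* is a nonnegative rational vector $(x,y,z)$. Edge costs play no part in separation.

For $S\subseteq V_2$, write $S_c=S\cap V_c$, $S_d=S\cap V_d$, and

$$a(S)=x(E(S_c:V_2\setminus S)),\qquad b(S)=y(\delta(S_d)).$$

The linear relaxation of the basic formulation consists of variable bounds, path-elimination constraints in $x$, and

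$$x(\delta(j))=2,\qquad j\in V_c,\tag{1}$$

$$y(\delta(i))=2z_i,\qquad i\in V_d,\tag{2}$$

$$x(\delta(S))\ge2k(S),\qquad S\subseteq V_c,\tag{3}$$

$$a(S)+k(S_c)\,b(S)\ge2k(S_c),\qquad S\subseteq V_2.\tag{4}$$

Inequalities (4) are the connection constraints. We call $k(S_c)$ the *order* of the constraint, and its left side minus its right side the *slack* of $S$. The rounded capacity inequalities (3) are the case $S_d=\varnothing$.

Belenguer et al. strengthen the relaxation with co-circuit constraints, CVRP combs, H-combs, and T-combs, each of which involves only one level. They also use satellite depot cuts and depot-degree constraints:

$$x(E(\{i\}:S))\le(|S|+1)z_i,\tag{5}$$

$$x(\gamma(S))+x(E(\{i\}:S))-2z_i\le|S|-1,\tag{6}$$

for $i\in V_d$ and $S\subseteq V_c$ with $k(S)=1$.

We call a point *clean* if it has the following three properties:

- It satisfies (1), (2), (5), and (6).
- The vector $x$ is a convex combination of the $x$-vectors of feasible solutions.
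- The vector $(y,z)$ is a convex combination of the $(y,z)$-vectors of feasible solutions.

A clean point satisfies every family listed above, except possibly (4). It also satisfies every other valid inequality that involves only one level.

## 3. Exact Separation

### 3.1. Small Seed Sets

For an integer $\kappa\ge1$, let $f_\kappa=a+\kappa b$. Form a directed network on $V_2\cup\{0\}$ as follows. Each customer–customer edge $e$ gives two opposite arcs of capacity $x_e$. Each customer–satellite edge gives one arc of capacity $x_e$, directed toward the satellite. Each first-level edge gives two opposite arcs of capacity $\kappa y_e$. The arcs leaving $S\subseteq V_2$ then have total capacity $f_\kappa(S)$.

For a *seed set* $A\subseteq V_c$, define

$$\mu_\kappa(A)=\min\{f_\kappa(S):A\subseteq S\subseteq V_2\}.$$

The minimizers are closed under union, so there is a largest one, $M_\kappa(A)$. One maximum flow computation from $A$ to node $0$ finds it.

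**Proposition 1.** *Suppose that a point satisfies*

$$a(S)+b(S)\ge2\quad\text{for all }S\subseteq V_2\text{ with }S_c\ne\varnothing.\tag{7}$$

*If $A_0\subseteq V_c$ and $\mu_\kappa(A_0)<2\kappa$, then some $A\subseteq A_0$ with $|A|\le2\kappa-1$ satisfies $\mu_\kappa(A)=\mu_\kappa(A_0)$.*

### 3.2. Separation Procedure

For $\kappa=1,\ldots,K$ and each nonempty $A\subseteq V_c$ with $|A|\le2\kappa-1$, compute $S=M_\kappa(A)$. Return $S$ if $f_\kappa(S)<2\kappa$ and $k(S_c)\ge\kappa$.

**Proposition 2.** *Any set returned by the procedure violates (4). If none is returned, all connection constraints of order at most $K$ hold. For fixed $K$, the procedure uses $O(n^{2K-1})$ maximum flow computations on at most $n+p+1$ nodes.*

*Proof.* A returned set satisfies $0\le a(S)<\kappa(2-b(S))$. Hence $b(S)<2$ and $a(S)<k(S_c)(2-b(S))$, so it violates (4).

Suppose that nothing is returned for $\kappa=1$. Then (7) holds. Assume that a constraint of order $\kappa\le K$ is violated, and let $W$ minimize $f_\kappa$ among the sets with $k(W_c)\ge\kappa$. Every superset of $W_c$ belongs to this family, so

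$$2\le\mu_\kappa(W_c)=f_\kappa(W)<2\kappa.$$

Proposition 1 gives $A\subseteq W_c$ with $|A|\le2\kappa-1$ and $\mu_\kappa(A)=f_\kappa(W)$. The set $A$ is nonempty because $\mu_\kappa(\varnothing)=0$. Since $W$ is a minimizer for $A$, we have $M_\kappa(A)\supseteq W$. Therefore $M_\kappa(A)$ passes both tests. The bound on the number of flows follows by counting seed sets. □

Path-elimination constraints can be separated in polynomial time (Belenguer et al. 2016, §4.2.2). Polynomial separation implies polynomial optimization (Grötschel, Lovász, and Schrijver 1988). We thus obtain the following.

**Corollary 1.** *If $Q_t/Q_v$ is bounded by a constant, the linear relaxation of the basic formulation can be solved in polynomial time, for arbitrary demands and any number of satellites.*

**Remark 1.** As printed, the order-one procedure of Belenguer et al. (2016, §4.2.3) joins a source to all customers at once by arcs of capacity 2. A cut of capacity below 2 then has $S_c=V_c$. Running one flow per customer, as above, covers the remaining sets.

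## 4. Lower Bounds

### 4.1. Points with Prescribed Violations

Let $K\ge2$, $m=2K-1$, and $N\ge1$. Let $L=\{v_{ir}:1\le i\le m,\ 1\le r\le N\}$. We call $v_{i1},\ldots,v_{iN}$ the $i$th *leg*. Let $G$ be another finite set, possibly empty.

A vector $\xi\in\{0,1\}^{L\cup G}$ is *monotone* if its ones form an initial segment of each leg. We denote the lengths of these segments by $\ell_1,\ldots,\ell_m\in\{0,\ldots,N\}$. For any $\xi$, put $\sigma(\xi)=\sum_{v\in L}\xi_v$.

Consider a polynomial with integer coefficients

$$\Phi(\xi)=\phi_0+\sum_v\phi_v\xi_v-\sum_{\{v,w\}}\psi_{vw}\xi_v\xi_w,\qquad\psi_{vw}\ge0,\tag{8}$$

where the last sum is over pairs of distinct elements, such that

$$\Phi(\xi)\ge\Phi(\mathbf1)\quad\text{whenever }\xi_v=1\text{ for all }v\in L.\tag{9}$$

Polynomials of the form (8) are known to be representable by cuts (Picard and Ratliff 1975). The next lemma gives a representation that respects the degree equations and creates no unintended violations.

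**Lemma 1.** *Let $\Phi$ satisfy (8) and (9), and let $\tau\in\{0,\ldots,mN\}$. There is a unit-demand instance with*

$$V_c=B\cup L,\quad V_d=G\cup\{o\},\quad Q_v=mN+16K^2,\quad Q_t=(K-1)Q_v,$$

*together with a point and a number $\varepsilon>0$, such that the following hold, where $S(\xi)=B\cup\{v:\xi_v=1\}$.*

*(i) The point satisfies (1) and (2), and $(y,z)$ is a convex combination of first-level trips.*

*(ii) For every monotone $\xi$, $f_K(S(\xi))=2K+\varepsilon\Phi(\xi)$.*

*(iii) The sets violating (4) are exactly the sets $S(\xi)$ with $\xi$ monotone, $\sigma(\xi)\ge\tau$, and $\Phi(\xi)<0$. All have order $K$.*

These violations can be hidden from all the other cuts.

**Lemma 2.** *The instance and point of Lemma 1 can be transformed into an instance with the same customers and capacities, $2|V_d|+2$ satellites, and a clean point. The new point violates a connection constraint with customer set $S_c$ if and only if the original point does.*

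Both constructions are explicit. Their coordinates have a common denominator that is polynomial in $K$, $N$, $|G|$, and the largest absolute coefficient of $\Phi$.

The threshold $\tau$ lets us remove most of the sign restrictions in (8). Let $\Phi_0$ be a multilinear quadratic polynomial with integer coefficients. Assume only that products of two variables from $G$ have nonpositive coefficients. Let $M$ be the sum of the absolute values of its coefficients. For $0\le\tau<mN$, define

$$\Phi_\tau(\xi)=\Phi_0(\xi)+M(\sigma(\xi)-\tau)\sum_{v\in L\cup G}(1-\xi_v),\tag{10}$$

and replace each $\xi_v^2$ by $\xi_v$.

The added term lowers the coefficient of every product involving a variable from $L$ by at least $M$, so (8) holds. If $\xi\ne\mathbf1$ equals one on $L$, the added term is at least $M$, whereas it vanishes at $\mathbf1$. Two values of $\Phi_0$ differ by at most $M$, so (9) holds. Finally,

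$$\Phi_\tau(\xi)\ge\Phi_0(\xi)\ \text{ if }\sigma(\xi)\ge\tau,\qquad\Phi_\tau(\xi)=\Phi_0(\xi)\ \text{ if }\sigma(\xi)=\tau.\tag{11}$$

### 4.2. Size of the Seed Sets

**Proposition 3.** *For each $K\ge2$, some point satisfying (1), (2), and (7) violates exactly one connection constraint. This constraint has order $K$, and its set does not attain $\mu_\kappa(A)$ for any $\kappa$ and any seed set with $|A|\le2K-2$.*

*Proof.* Apply Lemma 1 with $N=1$, $G=\varnothing$, $\tau=m$, and $\Phi=\sigma-m-1$. The only violating set is $V_c$. The construction has $\varepsilon<1$, so $a(V_c)=2K-\varepsilon>2$. Every other set satisfies (4), which implies (7).

A seed set of size at most $2K-2$ omits some $v\in L$. By part (ii), $a(V_c\setminus\{v\})=a(V_c)-\varepsilon$. Both sets have $b=0$, so $V_c$ is not a minimizer. □

### 4.3. Connection Constraints

SETH states that, for every $\eta>0$, there is a clause width for which satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$. The exponential time hypothesis (ETH) states that 3-SAT cannot be decided in time $O(2^{\eta\nu})$ for some $\eta>0$ (Impagliazzo and Paturi 2001).

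**Proposition 4.** *Fix $K\ge2$ and $\eta>0$. Unless SETH fails, no algorithm decides in time $O((n+p)^{2K-1-\eta})$ whether a point violates a connection constraint. This holds under all of the following restrictions together:*

- *Demands equal one, $Q_t=(K-1)Q_v$, and $p=O(n)$.*
- *The point is clean and satisfies all connection constraints of order below $K$.*
- *Its coordinates have a common denominator polynomial in $n$.*

*When $K$ varies, an algorithm with running time $F(K)(n+p)^{o(K)}$, for any function $F$, would contradict ETH.*

We split the variables into blocks and list the assignments of each block, as in Pătraşcu and Williams (2010). The idea of letting a flow computation search through one further block appears in Krauthgamer and Trabelsi (2018). Here the satellites perform that search.

*Proof.* Take a formula of bounded clause width with $\nu$ variables and $d=\nu^{O(1)}$ clauses. We may assume that $2K$ divides $\nu$. Split the variables into equal blocks numbered $0,\ldots,m$, and put $N=2^{\nu/(2K)}$.

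For each block $i\ge1$, number its assignments $0,\ldots,N-1$, and let number $N$ repeat assignment $0$. A monotone $\xi$ selects assignment $\ell_i$ for block $i$. Any function $e$ of $\ell_i$ is affine in $\xi$, because

$$e(\ell_i)=e(0)+\sum_{r=1}^N\big(e(r)-e(r-1)\big)\xi_{v_{ir}}.$$

Let $e_{ti}$ be the affine function that indicates whether the selected assignment of block $i$ satisfies clause $t$. Put $E_t=\sum_{i=1}^me_{ti}$.

The set $G$ indexes three kinds of binary variables: $g_t$ for each clause, $g_{ti}$ for each clause and block $i\ge1$, and $g_\beta$ for each assignment $\beta$ of block $0$. Define

$$c_t=E_t+g_t(1-E_t)+\sum_{i=1}^mg_{ti}\Big(\sum_{l<i}e_{tl}-e_{ti}\Big).$$

For a monotone vector, the coefficient of $g_{ti}$ is $-1$ if $i$ is the first block satisfying $t$, and is nonnegative otherwise. The minimum of the last sum is therefore $-\min\{1,E_t\}$. This gives three facts:

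- We always have $c_t\ge0$.
- If $g_t=1$ and $E_t=0$, then $c_t\ge1$.
- The value $c_t=0$ is attainable with $g_t=\min\{1,E_t\}$.

Let $U(\beta)$ be the set of clauses that $\beta$ does not satisfy, and let

$$\Phi_0=N\sum_tc_t+\sum_\beta g_\beta\Big(\sum_{t\in U(\beta)}(1-g_t)-1\Big).$$

Suppose that $\Phi_0<0$ at a monotone vector. The second sum is at least $-N$, so every $c_t$ is zero. Moreover, some $\beta$ has $g_t=1$ for all $t\in U(\beta)$. These clauses have $E_t\ge1$. Hence $\beta$ and the selected assignments satisfy the formula.

Conversely, take a satisfying assignment and represent it with all $\ell_i<N$. Make every $c_t$ zero with $g_t=\min\{1,E_t\}$, and set $g_\beta=1$ only for its restriction to block $0$. This monotone vector has $\Phi_0=-1$ and $\sigma<mN$.

The only products of two $G$-variables in $\Phi_0$ are the terms $-g_\beta g_t$, so (10) applies. For each $\tau=0,\ldots,mN-1$, apply Lemmas 1 and 2 to $\Phi_\tau$ and $\tau$. By (11), the formula is satisfiable if and only if one of these $mN$ points violates (4).

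For fixed $K$, each instance has $n=\Theta(N)$ and $p=O(N+d)=O(N)$. It meets the listed restrictions and can be written down in time $N^{2+o(1)}$. The assumed algorithm would thus decide satisfiability in time

$$N^{3+o(1)}+O(N^{2K-\eta})=O\big(2^{(1-\eta')\nu}\big),\qquad\eta'=\frac{\min\{1,\eta\}}{4K}.$$

Since $\eta'$ does not depend on the clause width, this contradicts SETH.

With an $F(K)(n+p)^{o(K)}$ algorithm, the same reduction takes time $2^{(o(K)/K)\nu}$, up to a factor depending on $K$. Choosing a sufficiently large constant $K$ contradicts ETH. □

For polynomially bounded integer capacities, maximum flows can be computed in time almost linear in the number of arcs (van den Brand et al. 2023). For points with a polynomially bounded common denominator, Proposition 2 then gives running time $(n+p)^{2K+1+o(1)}$. Under SETH, the best exponent for such points lies between $2K-1$ and $2K+1$.

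### 4.4. Rounded Capacity Inequalities

The minimum-weight clique hypothesis concerns $N$-node graphs with polynomially bounded integer edge weights. It states that, for each fixed $m\ge3$ and $\eta>0$, a minimum-weight $m$-clique cannot be found in time $O(N^{m-\eta})$ (see Lincoln, Vassilevska Williams, and Williams 2018).

**Proposition 5.** *Fix $K\ge3$ and $\eta>0$. Under this hypothesis, inequalities (3) cannot be separated in time $O(n^{2K-2-\eta})$. This holds with one depot, unit demands, and $n\le KQ_v$, at points satisfying (1) and all inequalities (3) with $k(S)<K$.*

*Proof.* By binary search, it suffices to decide whether some $m$-clique has weight below a given integer $T$. Number the nodes $0,\ldots,N-1$, and let number $N$ repeat node $0$. Extend the weight function $w$ by giving equal or nonadjacent pairs a prohibitively large polynomial weight. Put $G=\varnothing$ and

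$$\Phi_0=\sum_{i<j}\sum_{r,s=0}^Nw(r,s)[\ell_i=r][\ell_j=s]-T.$$

Here $[\ell_i=r]$ stands for $\xi_{v_{ir}}-\xi_{v_{i,r+1}}$, with the constants $1$ and $0$ at positions $0$ and $N+1$.

Apply Lemma 1 to each $\Phi_\tau$, and regard $o$ as the CVRP depot. Every violating set has $S_d=\varnothing$. By (11), the required clique exists if and only if one of the $mN$ points violates (3). The total time would be $N^{3+o(1)}+N^{m-\eta+o(1)}$. Since $m\ge5$, this contradicts the hypothesis. □

## 5. Conclusions and Future Work

The ratio of trailer capacity to truck capacity governs the cost of separating connection constraints. Separation is polynomial for every fixed ratio. Under SETH, the exponent is $2K$ up to an additive error of one, for points with polynomially bounded denominators. Complete descriptions of the two levels separately would not remove this cost, because the lower bound holds at clean points.

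Our lower bounds concern exact separation of a given point, and the violations we construct are only inverse polynomial in size. They do not exclude faster detection of large violations, or a faster way of computing the linear programming bound. Both questions merit study. It also remains to close the gap between $2K-1$ and $2K+1$, and to test whether a few well-chosen seed sets work well in practice.

## Appendix. Proofs of Proposition 1 and Lemmas 1 and 2

**Proof of Proposition 1.** Write $\mu=\mu_\kappa(A_0)$. Choose an inclusion-minimal $A=\{j_1,\ldots,j_t\}\subseteq A_0$ with $\mu_\kappa(A)=\mu$, and suppose that $t\ge2\kappa$.

Let $X_i$ attain $\mu_\kappa(A\setminus\{j_i\})$. Minimality gives $f_\kappa(X_i)<\mu$, so $j_i\notin X_i$. Give each node $v$ the *type*

$$I(v)=\{i:v\notin X_i\}.$$

Then $I(j_i)=\{i\}$ and $|I(0)|=t$. Let $U_r=\{v:|I(v)|\le r\}$. For a set function $g$, define

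$$\Gamma(g)=\sum_{i=1}^tg(X_i)-\sum_{r=2}^{t-1}g(U_r).$$

Each $U_r$ in this sum contains $A$ and excludes node $0$, so $f_\kappa(U_r)\ge\mu$. Therefore

$$\Gamma(a)+\kappa\Gamma(b)\le t\mu-(t-2)\mu<4\kappa.\tag{12}$$

Both $a$ and $b$ are cut functions of directed networks. The coefficient of the capacity of an arc $(v,w)$ in $\Gamma$ is

$$\rho(v,w)=|I(w)\setminus I(v)|-\big(|I(w)|-\max\{|I(v)|,2\}\big)^+,$$

where $u^+=\max\{u,0\}$. This coefficient is always nonnegative. It is at least 1 if $|I(v)|\le1$ and $I(w)\not\subseteq I(v)$. It equals 2 if $I(v)=\varnothing$ and $|I(w)|\ge2$.

Define

$$Y_i=\{v\in V_c:I(v)=\{i\}\},\qquad Z_i=\{v\in V_d:I(v)\subseteq\{i\}\},\qquad Z=\bigcup_iZ_i.$$

We first claim that

$$\sum_ia(Y_i\cup Z_i)\le\Gamma(a).\tag{13}$$

On the left, an edge $vw$ is counted at most once for each customer endpoint $v$ of singleton type. Consider one such count. If $I(w)\not\subseteq I(v)$, it is covered by $\rho(v,w)\ge1$. Otherwise $w$ must be a customer of empty type. It is then covered by $\rho(w,v)\ge1$, and $w$ contributes no count of its own. This proves (13).

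We next claim that

$$\sum_ib(Z_i)+(t-2)b(Z)\le(t-1)\Gamma(b).\tag{14}$$

The table lists every kind of first-level edge that contributes to the left side. In each row, the second entry is at most $t-1$ times the third, which proves (14).

| Types of the endpoints | Coefficient on the left | Lower bound on $\rho(v,w)+\rho(w,v)$ |
|---|---|---|
| Empty and singleton | $t-1$ | 1 |
| Two different singletons | 2 | 2 |
| Empty and size at least two | $t+(t-2)$ | 2 |
| Singleton and size at least two | $1+(t-2)$ | 1 |

Each $Y_i$ contains $j_i$, so (7) applies to $Y_i\cup Z_i$ and to $Y_i\cup Z$. Also, $a(Y_i\cup Z)\le a(Y_i\cup Z_i)$. Summing over $i$ and using (13) gives

$$\Gamma(a)+\sum_ib(Z_i)\ge2t,\qquad\Gamma(a)+t\,b(Z)\ge2t.$$

Add $(t-2)/t$ times the second inequality to the first, apply (14), and divide by $t-1$. The result is

$$\frac2t\Gamma(a)+\Gamma(b)\ge4.$$

Since $\Gamma(a)\ge0$ and $2/t\le1/\kappa$, this contradicts (12). □

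**Proof of Lemma 1.** Let $B$ contain $h=(K-1)Q_v+1-\tau$ customers. Then $h>16K^2$ and $n=h+mN\le KQ_v$. A customer set containing $B$ has order $K$ exactly when it contains at least $\tau$ customers of $L$. By a *bundle* of weight $w$ from $B$ to a node, we mean weight $w/h$ on each of the $h$ edges joining them.

*Step 1: A base point.* Give weight 1 to each edge between consecutive customers of a leg and to each edge $v_{iN}o$. Add bundles of weight 1 from $B$ to $o$ and to every $v_{i1}$, which makes $2K$ bundles. Spread a total weight of $h-K$ evenly over $\gamma(B)$. The resulting vector $\hat x$ satisfies (1). At the first level, use the trip $(0,o,0)$.

We claim that every $S$ with $S_c\ne\varnothing$ has slack at least 1, apart from three exceptions:

- (E1) $S=S(\xi)$ for a monotone $\xi$ with $\sigma(\xi)\ge\tau$.
- (E2) $o\notin S$, and $S_c$ is an interval of one leg or a single customer of $B$.
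- (E3) $o\in S$ and $S_c=V_c$.

Let $j=|S_c\cap B|$. If $0<j<h$, the edges within $B$ contribute

$$2\Big(1-\frac Kh\Big)\frac{j(h-j)}{h-1}\ge\max\Big\{\frac32,\ \frac34\min\{j,h-j\}\Big\}\tag{15}$$

to $\hat x(\delta(S_c))$.

If $o\in S$, the slack is $\hat x(E(S_c:V_c\setminus S_c))$. Unless $S_c=V_c$, this cut splits $B$, contains a leg edge, or contains a whole bundle to a leg. Its weight is then at least 1.

If $o\notin S$, the slack is $\hat x(\delta(S_c))-2k(S_c)$. The bundle to $o$ contributes $j/h$ to the cut. Each leg, with its bundle and its edge to $o$, contributes at least $j/h$, and at least $2-j/h$ if it meets $S_c$. There are five cases.

1. If $j=0$, the order is 1 and each maximal interval of $S_c$ contributes 2. Outside (E2), the slack is at least 2.
2. If $j=h$, each leg contributes an odd integer, which is 1 exactly when $S_c$ meets it in an initial segment, possibly empty. Outside (E1), either the cut is at least $2K+2$, or it is $2K$ and the order is below $K$.
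3. If $4K\le j\le h-4K$, then (15) gives a cut of at least $3K\ge2K+1$.
4. If $h-4K<j<h$, the cut is at least $3/2+2K(1-4K/h)\ge2K+1$.
5. If $0<j<4K$, the order is 1. When $S_c$ meets a leg, the cut is at least $3/2+2$. Otherwise, outside (E2), we have $j\ge2$ and the cut is at least $2j-2j(j-1)/(h-1)\ge3$.

This proves the claim.

*Step 2: The perturbation.* Let $C$ be one plus the sum of the absolute coefficients of $\Phi$. Put $R=|L|+|G|$ and $\varepsilon=1/(22KRC)$. The *entry* of $v_{ir}$ is the edge $v_{i,r-1}v_{ir}$ if $r>1$, and its bundle from $B$ if $r=1$. Make the following changes.

- Add $\varepsilon\psi_{vw}/2$ to $x_{vw}$ for each pair $v,w\in L$.
- For each $v\in L$, subtract $\varepsilon C$ from its entry, and add $\varepsilon(C-\phi_v/2)$ to the bundle from $B$ to $v$.
- Subtract a total of $\varepsilon\phi_0/2$ evenly from $\gamma(B)$.
- Set $x_{vg}=\varepsilon\psi_{vg}$ for $v\in L$ and $g\in G$.
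- Add a bundle of weight $\varepsilon\omega_g$ from $B$ to each $g\in G$, where $\omega_g=2KC+\sum_{g'\in G\setminus\{g\}}\psi_{gg'}-\phi_g$. Note that $0\le\omega_g\le(2K+1)C$.
- Reset the edges incident with $o$ so that (1) holds.

At the first level, give weight $\varepsilon C$ to each trip $(0,g,0)$. For each unordered pair in $G$, give weight $\varepsilon\psi_{gg'}/(2K)$ to the trip $(0,g,g',0)$. These weights total at most $\varepsilon RC<1$. Give the remaining weight to $(0,o,0)$.

The total absolute change in $x$ is at most $3KRC\varepsilon$ on edges not incident with $o$, and at most twice this amount on edges incident with $o$. Each $b(S)$ changes by at most $2RC\varepsilon$. Every slack therefore changes by at most $11KRC\varepsilon=1/2$.

All customers of $B$ are treated alike. Hence the edges and bundles of base weight 1 remain positive, as do the edges within $B$. The only other signs to check are those of $x_{vo}$ for $v=v_{ir}$ with $r<N$. Equation (1) gives

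$$x_{vo}=\varepsilon\Big(C+\frac{\phi_v}2-\frac12\sum_{w\in L\setminus\{v\}}\psi_{vw}-\sum_{g\in G}\psi_{vg}\Big)\ge0.$$

This proves (i).

*Step 3: Monotone vectors.* Let $S=S(\xi)$ with $\xi$ monotone. The entry and the bundle of $v\in L$ lie inside $S_c$ exactly when $\xi_v=1$. Since $x(\delta(S_c))=2|S_c|-2x(\gamma(S_c))$, we obtain

$$x(\delta(S_c))=2K+\varepsilon\Big(\phi_0+\sum_{v\in L}\phi_v\xi_v-\sum_{\{v,w\}\subseteq L}\psi_{vw}\xi_v\xi_w\Big).$$

We also have

$$x(E(S_c:S_d))=\varepsilon\Big(\sum_{g\in G}\omega_g\xi_g+\sum_{v\in L,\,g\in G}\psi_{vg}\xi_v\xi_g\Big),$$

$$Kb(S)=\varepsilon\Big(2KC\sum_{g\in G}\xi_g+\sum_{\{g,g'\}\subseteq G}\psi_{gg'}(\xi_g+\xi_{g'}-\xi_g\xi_{g'})\Big).$$

Substituting into $f_K(S)=x(\delta(S_c))-x(E(S_c:S_d))+Kb(S)$ proves (ii).

*Step 4: The exceptional sets.* By Steps 1 and 2, only the exceptional sets can violate (4). In case (E1), the order is $K$ and the slack is $\varepsilon\Phi(\xi)$.

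In case (E2), the order is 1. An interval of $r\ge2$ customers satisfies

$$x(\gamma(S_c))\le(r-1)(1-\varepsilon C)+\varepsilon C/2\le r-1.$$

Thus $x(\delta(S_c))\ge2$, which also holds for a single customer. For both kinds of sets, $x(E(S_c:S_d))\le\varepsilon C|S_d|\le b(S)$. The slack is therefore nonnegative.

In case (E3), write $S=S(\xi)\cup\{o\}$, where $\xi$ equals one on $L$. Adding $o$ changes the slack by $2Kz_o-x(\delta(o))$, which does not depend on $\xi$. For $\xi=\mathbf1$, we have $S=V_2$, whose slack is zero. The slack in general is therefore $\varepsilon(\Phi(\xi)-\Phi(\mathbf1))$, which is nonnegative by (9). This proves (iii). □

**Proof of Lemma 2.** Let $P$ be the point of Lemma 1. It satisfies all connection constraints of order one. In particular, $x_{ij}\le2z_i$ for each satellite $i$ and customer $j$, and $x(\gamma(S))\le|S|-1$ whenever $S\subseteq V_c$ and $k(S)=1$.

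Replace each satellite by two *twins*. Each twin receives half of every incident $x$-value. Each first-level trip that visited the satellite now visits both twins consecutively. Call the resulting point $P'=(x',y',z')$.

Add a further pair of twins $s_1,s_2$. Let $P''$ use the trip $(0,s_1,s_2,0)$, with $x_{s_1j}=x_{s_2j}=1$ for every customer and all other $x$-values zero. Define

$$P^*=\frac1nP'+\Big(1-\frac1n\Big)P''.$$

This point satisfies (1) and (2).

*Connection constraints.* If $S$ contains exactly one of two twins, adding the other increases neither $a(S)$ nor $b(S)$. For $b$, this holds because twins are consecutive in every trip. It thus suffices to consider sets that split no pair.

For such a set, the slack at $P'$ equals the corresponding slack at $P$. The slack at $P''$ is zero if $s_1,s_2\in S$, and is $2|S_c|-2k(S_c)\ge0$ otherwise. Hence $P^*$ and $P$ violate constraints for the same customer sets.

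*The two levels.* The vector $(y^*,z^*)$ is a convex combination of first-level trips, each of which extends to a feasible solution.

To decompose $x^*$, choose $s\in\{s_1,s_2\}$ uniformly. Independently, choose one edge in the support of $x'$ as follows.

- Choose a customer–customer edge $jl$ with probability $x'_{jl}/n$, and use the trip $(s,j,l,s)$.
- Choose a satellite–customer edge $ij$ with probability $x'_{ij}/(2n)$, and use the trip $(i,j,i)$.

These probabilities sum to one by (1). Serve all other customers by direct trips from $s$. Since $Q_v\ge2$, these trips form the second level of a feasible solution. Their expected vector agrees with $x^*$ on edges not incident with $s_1$ or $s_2$. By symmetry and (1), it agrees on the remaining edges too.

*Constraints (5) and (6).* At $P^*$, we have $x^*_{ij}\le z^*_i\le1-1/n$ for each satellite $i$ and customer $j$. This implies (5). The left side of (6) is at most

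$$\frac{|S|-1}n+(|S|-2)z_i^*\le(|S|-1)\Big(\frac1n+z_i^*\Big)\le|S|-1.$$

Therefore $P^*$ is clean. □
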